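\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf Nearly Tight Complexity Bounds for Lipschitz Monotone}

\vspace{5pt}

{\Large \bf Variational Inequalities on Boxes and $\ell_p$-Balls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

\begin{abstract}
We consider monotone variational inequalities on the box $[-1,1]^n$ whose mapping is
$L$-Lipschitz from $\ell_\infty$ to $\ell_1$. If the mapping is a gradient, then
$O(L/\varepsilon)$ evaluations reduce the dual gap function to $\varepsilon$ in every dimension.
We prove that in general the optimal number of evaluations for deterministic methods is of order
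$n\ln(L/\varepsilon)$ whenever $\varepsilon\le L/(20\ln 2n)^3$. This order is attained without any
continuity of the mapping. No step-size rule and no choice of directions can give
a dimension-free bound below $\exp(c\sqrt{L/\varepsilon})$, even for co-coercive mappings.
The proof rests on a monotone Lipschitz selection among nearly maximal affine functions that
respects a prescribed order of priority. It also shows that, in sufficiently high dimension and for
small $\varepsilon$, the deterministic complexity on the unit $\ell_p$-ball with fixed
$1\le p<\infty$ equals $(L/\varepsilon)^{\max\{1,p/2\}}$ up to logarithmic factors, so that
the mirror-prox method is nearly optimal. For $2\le p\le\infty$ the dimension-free lower bounds
extend to randomized and parallel methods at the price of a polynomially larger dimension.
\end{abstract}

\section{Introduction} \label{sc:1}

Variational inequalities (VIs for short) give a common format for optimization and equilibrium
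problems; see e.g. \cite{FP03}. For large problems one prefers simple iterations,
and the main expense is then the evaluation of the underlying mapping.
Gap functions make it possible to transfer such iterations from optimization to VIs \cite{Fuk92}.
In particular, Konnov \cite{Kon18a} extended a step-size rule without line-search
from the conditional gradient method \cite{Kon18b} to a framework that covers both
smooth optimization and non-smooth strongly monotone VIs, with the aim of reducing the total number
of evaluations. In his tests with VIs on boxes this number grows with the dimension: the method takes
$92$ iterations for $n=100$ and $708$ for $n=1000$. One may ask whether a better step-size rule,
or a better direction, could remove such growth in general.

For convex optimization the answer is positive. Let the feasible set be the unit ball of an arbitrary
norm, and let the gradient be $L$-Lipschitz with respect to this norm and its dual.
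Then the conditional gradient method attains accuracy $\varepsilon$ after at most
$8L/\varepsilon$ evaluations, whatever the dimension; see \cite{Jag13}.
No such estimate has been found for monotone VIs. The conditional gradient iteration for VIs
was studied in \cite{Ham84,GJL17}, its convergence for general monotone $C^1$ mappings was
established only recently \cite{Hou26}, and results on polytopes can be found in \cite{Har26}.
The mirror-prox method \cite{Nem04} needs $O(\Omega L/\varepsilon)$ evaluations, where $\Omega$ is
the range of a strongly convex function on the feasible set, but $\Omega$ is of order $n$ for a box.
For bilinear games on the product of a box and a simplex, Sherman \cite{She17} avoided this factor.

The known lower bounds do not exclude a similar improvement for all monotone mappings.
In the Euclidean case they have order $L/\varepsilon$ \cite{Nem92,OX21}. For smooth convex
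minimization on $\ell_p$-balls with $p\ge2$ they have order $(L/\varepsilon)^{p/(p+2)}$ up to logarithms
\cite{GN15}. A recent bound for monotone mappings on the $\ell_1$-ball uses the Euclidean
Lipschitz constant \cite{LGD26}. We know of no earlier lower bound for Lipschitz monotone VIs
on a box or an $\ell_p$-ball, taken in its own norm, that grows faster than linearly in $L/\varepsilon$.

In this paper we show that the answer for VIs is negative, and we find the actual complexity.
Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee
that the dual gap function does not exceed $\varepsilon$. For the box $[-1,1]^n$, $n\ge2$, we prove that
$$
\frac{n}{21}\ln\frac{L}{\varepsilon}\le N(\varepsilon)\le 5n\ln\frac{L}{\varepsilon}
\qquad\mbox{if}\quad \varepsilon\le \frac{L}{(20\ln 2n)^3}.
$$
The upper bound is that of a classical cutting plane method, which needs no continuity. So in this range
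Lipschitz continuity is of no help. For the unit $\ell_p$-ball with $2\le p<\infty$, large $n$
and small $\varepsilon$, we prove that $N(\varepsilon)$ equals $(L/\varepsilon)^{p/2}$ up to
a logarithmic factor. We also treat $1\le p\le2$, and randomized methods for $p\ge2$.
All the lower bounds hold for co-coercive mappings.

The proofs use the resisting procedure of Nemirovski and Yudin \cite{NY83}, which builds a maximum of affine
functions and reveals them one after another. To hide the later functions, each of them is shifted slightly
below its predecessors. For $T$ functions the shifts have order $1/T$. The smoothing in \cite{GN15} has to
act on this scale, so it increases the Lipschitz constant by a factor of order $T$.
Our new ingredient is a replacement for this smoothing. We take the weights of the affine functions from an auxiliary
non-symmetric VI on a simplex, in which each index is smoothed on the scale of the total weight
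of itself and its successors. The resulting mapping is monotone, it hides the later functions
exactly, and its Lipschitz constant is only $O(\ln^2T)$.

Section \ref{sc:2} contains the definitions and the upper bounds, which follow known arguments.
In Section \ref{sc:3} we construct the basic mapping. It is applied to boxes in Section \ref{sc:4},
to other feasible sets in Section \ref{sc:5}, and to randomized methods in Section \ref{sc:6}.

\section{Basic Preliminaries}\label{sc:2}

Let $\|\cdot\|$ be a norm on $\mathbb{R}^n$, let $\|\cdot\|_*$ be its dual, and let $D\subset\mathbb{R}^n$
be nonempty, convex and compact. The VI is to find $x^*\in D$ such that
\begin{equation}\label{eq:2.1}
\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in D.
\end{equation}
Our basic assumption is the following one.

\medskip
{\bf (A1)} {\em For all $x,y\in D$ we have $\langle G(x)-G(y),x-y\rangle\ge0$ and
$\|G(x)-G(y)\|_*\le L\|x-y\|$.}
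\medskip

The mappings in the lower bounds will be co-coercive.

\medskip
{\bf (A2)} {\em For all $x,y\in\mathbb{R}^n$ we have
$\langle G(x)-G(y),x-y\rangle\ge L^{-1}\|G(x)-G(y)\|_*^2$.}
\medskip

Condition {\bf (A2)} implies {\bf (A1)}. It is also the standard inequality satisfied by the $L$-Lipschitz
gradient of a convex function on $\mathbb{R}^n$.

The primal and dual gap functions of VI (\ref{eq:2.1}) are
$$
\varphi(x)=\max_{y\in D}\langle G(x),x-y\rangle,\qquad
\psi(x)=\max_{y\in D}\langle G(y),x-y\rangle .
$$
Under {\bf (A1)} we have $0\le\psi\le\varphi$ on $D$, and both functions vanish exactly at the solutions;
see \cite{FP03}. Hence each lower bound for $\psi$ applies to $\varphi$. Conversely, if $D$ is the unit ball,
then the test points $x+\tau(y-x)$ in the definition of $\psi$ give
\begin{equation}\label{eq:2.2}
\varphi(x)\le\psi(x)/\tau+4\tau L\quad\forall \tau\in(0,1].
\end{equation}
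If $G=\nabla f$ with $f$ convex, then $\psi(x)\le f(x)-\min_Df$. The estimate $8L/\varepsilon$ for
the conditional gradient method therefore applies to $\psi$.

A {\em deterministic method} knows $D$, the norm, $L$ and $\varepsilon$. It evaluates $G$ at points
$x^1,x^2,\ldots\in D$ and then returns a point $\bar x\in D$. Each of these points is an arbitrary function
of the values obtained before it. Thus projections, linear minimization over $D$ and all other
calculations are free, while trial points of a line-search are counted. We denote by $N(\varepsilon)$
the least $N$ for which some deterministic method with at most $N$ evaluations gives
$\psi(\bar x)\le\varepsilon$ for every $G$ satisfying {\bf (A1)}. Throughout,
$$
Q=L/\varepsilon\ge1,\qquad 1/p+1/q=1,
$$
and the unit $\ell_p$-ball is always taken with the norm $\|\cdot\|_p$.

We first collect the upper bounds. Part (i) is the method of centers of gravity with an accuracy
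certificate, cf. \cite{NOR10}. Parts (ii) and (iii) come from the mirror-prox method \cite{Nem04}.

\begin{proposition}\label{pro:2.1}
Let $D$ be the unit ball of the norm $\|\cdot\|$.

(i) For every norm, $N(\varepsilon)\le4n\ln(4Q)$.

(ii) For the $\ell_p$-norm with $2\le p<\infty$, $N(\varepsilon)\le(8Q)^{p/2}$.

(iii) For the $\ell_p$-norm with $1\le p\le2$ and $n\ge4$, $N(\varepsilon)\le17\chi Q$,
where $\chi=\min\{q,\log_2n\}$.
\end{proposition}
{\bf Proof.} (i) Evaluate $g=G(0)$, let $u^0$ minimize $\langle g,\cdot\rangle$ on $D$, and set
$D_0=\{u\in D:\langle g,u-u^0\rangle\le2L\}$. This is a convex body. Since $\|G(x)-g\|_*\le L$ on $D$,
we have $\langle G(x),z-u\rangle\le4L$ for $x\in D$ and $z,u\in D_0$.
For $k=1,\ldots,m=\lceil2.2\,n\ln(4Q)\rceil$, let $x^k$ be the center of gravity of $D_{k-1}$ and set
$$
D_k=\{u\in D_{k-1}:\langle G(x^k),u-x^k\rangle\le0\}.
$$
If $G(x^k)=0$, we return $x^k$. Otherwise, by Gr\"unbaum's theorem \cite{Gru60}, the cut leaves at most the fraction
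$1-1/e$ of the volume. Hence ${\rm vol}\,D_m<\nu^n\,{\rm vol}\,D_0$ with $\nu=1/(4Q)$.
So for each $u\in D_0$ some point $u+\nu(z-u)$ with $z\in D_0$ is cut off at some step $k$, and then
$\langle G(x^k),x^k-u\rangle<4\nu L=\varepsilon$. By the minimax theorem there are convex
weights $\lambda_k$, which depend only on the observed values, such that
$$
\ell(u):=\sum_k\lambda_k\langle G(x^k),x^k-u\rangle\le\varepsilon\quad\forall u\in D_0 .
$$
If $u\in D\setminus D_0$, take $u'\in[u^0,u]$ with $\langle g,u'-u^0\rangle=2L$. Then
$\langle G(x^k),u'-u^0\rangle\ge0$ for all $k$, so $\ell(u)\le\ell(u')\le\varepsilon$.
Monotonicity now gives $\psi(\sum_k\lambda_kx^k)\le\varepsilon$, and we have made
$m+1\le4n\ln(4Q)$ evaluations.

(ii), (iii) Let $\omega$ be a differentiable convex function with $\omega(0)=0$, $\nabla\omega(0)=0$,
$\omega\le\Omega$ on $D$, and
$$
B(x,y):=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle\ge\kappa\|x-y\|^\sigma
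$$
for some $\sigma\ge2$. Put $\varrho=(2Q)^{-1/2}$, $\lambda=\kappa\varrho^{\sigma-2}/L$ and $x^1=0$.
Let $y^k$ and $x^{k+1}$ minimize
$\lambda\langle G(x^k),\cdot\rangle+B(\cdot,x^k)$ and $\lambda\langle G(y^k),\cdot\rangle+B(\cdot,x^k)$
on $D$, respectively. The two optimality conditions give, for $u\in D$,
$$
\lambda\langle G(y^k),y^k-u\rangle\le B(u,x^k)-B(u,x^{k+1})+\lambda Lh^2-\kappa h^\sigma,
$$
where $h=\max\{\|y^k-x^k\|,\|y^k-x^{k+1}\|\}$. The difference $\lambda Lh^2-\kappa h^\sigma$ is
nonpositive if $h\ge\varrho$, and it is at most $\lambda\varepsilon/2$ otherwise.
Summing and using monotonicity, we get $\psi\le\Omega/(\lambda m)+\varepsilon/2$ at the average of
$y^1,\ldots,y^m$. Thus
$$
N(\varepsilon)\le2\lceil(\Omega/\kappa)(2Q)^{\sigma/2}\rceil .
$$
For (ii) take $\omega=\|\cdot\|_p^p/p$. The scalar inequality
$(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$ gives $\sigma=p$ and $\Omega/\kappa=2^{p-2}$.
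For (iii) take $\omega=\|\cdot\|_{p'}^2/2$ with $p'=\chi/(\chi-1)\in(1,2]$. This function is
$(p'-1)$-strongly convex in $\|\cdot\|_{p'}$ \cite{BCL94}, and $\|x\|_{p'}\le\|x\|_p\le2\|x\|_{p'}$.
So we can take $\sigma=2$ and $\Omega/\kappa\le4\chi$.
\QED

Apart from monotonicity, the proof of (i) uses only the bound $\|G(x)-G(0)\|_*\le L$ on $D$.

\section{The Basic Mapping and Its Properties}\label{sc:3}

Fix an integer $m\ge2$ and set
$$
\eta=1/m,\qquad r=1/\ln(2m)\in(0,1).
$$
Take numbers $\gamma_1\ge\dots\ge\gamma_T>0$ and $\theta_1,\ldots,\theta_T>0$.
Split the indices $1,\ldots,T$ into groups $J_1,\ldots,J_K$ of at most $2m$ elements each,
and choose a number
\begin{equation}\label{eq:3.1}
\Lambda\ge e\ln^2(2m)\sum_{s=1}^K\max_{j\in J_s}\frac{\theta_j^2}{\gamma_j}.
\end{equation}
For a point $w$ of the simplex $S=\{w\in\mathbb{R}^T_+:\sum_jw_j=1\}$ we write
$$
W_j=\sum_{i\ge j}w_i,\qquad V_j=\eta+W_j,\qquad t_j=w_j/V_j\in[0,1),
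$$
with $W_{T+1}=0$. We define the continuous mapping $F:S\to\mathbb{R}^T$ by
\begin{equation}\label{eq:3.2}
F_j(w)=\gamma_jV_jt_j^r-\frac{1-r}{1+r}\sum_{i\le j}\gamma_iw_it_i^r
+\Big(\sum_{i<j}\gamma_iw_i-\gamma_jW_{j+1}\Big).
\end{equation}

One can regard $F_j$ as the price of index $j$. The first term smooths the choice of this index on the scale $V_j$.
Its dependence on the later weights would destroy monotonicity, and the second term compensates for it exactly.
Here we use the classical passage from a convex-concave function to a monotone mapping \cite{Roc70}.
The third term is skew-symmetric and gives priority to the earlier indices.

\begin{lemma}\label{lm:3.1}
For all $w,v\in S$,
\begin{equation}\label{eq:3.3}
\langle F(w)-F(v),w-v\rangle\ge\frac1\Lambda\Big(\sum_j\theta_j|w_j-v_j|\Big)^2 .
\end{equation}
\end{lemma}
{\bf Proof.} At each point of $S$ we have $t_j=1-V_{j+1}/V_j\le\ln(V_j/V_{j+1})$. Hence
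$\sum_jt_j\le\ln(1+m)$, and H\"older's inequality gives
\begin{equation}\label{eq:3.4}
\sum_{j\in J_s}t_j^{1-r}\le(2m)^r\ln^{1-r}(1+m)\le e\ln(2m),\qquad s=1,\ldots,K.
\end{equation}

By continuity, it suffices to prove (\ref{eq:3.3}) when all coordinates of $w$ and $v$ are positive.
Put $d=w-v$, $E_j=\sum_{i\ge j}d_i$, and $u=v+\tau d$ for $\tau\in[0,1]$.
In the rest of the proof $V_j$ and $t_j$ are taken at $u$. Consider the function
$f(\xi,V)=\xi^{1+r}V^{1-r}/(1+r)$ of two positive variables. At $(u_j,V_j)$ we have
$$
f_\xi=V_jt_j^r,\qquad f_V=\frac{1-r}{1+r}\,u_jt_j^r,\qquad f_{\xi\xi}=rt_j^{r-1},\qquad f_{VV}<0 .
$$
The third term in (\ref{eq:3.2}) is a linear mapping $C$ with $\langle Cd,d\rangle=0$.
Changing the order of summation in the second term, we obtain
$$
\langle F(u),d\rangle=\sum_j\gamma_j\big[f_\xi(u_j,V_j)d_j-f_V(u_j,V_j)E_j\big]+\langle Cv,d\rangle .
$$
The derivatives of $u_j$ and $V_j$ in $\tau$ are $d_j$ and $E_j$. When we differentiate the last
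expression, the terms with mixed derivatives of $f$ cancel, so
$$
\frac{d}{d\tau}\langle F(u),d\rangle
=\sum_j\gamma_j\big[f_{\xi\xi}d_j^2-f_{VV}E_j^2\big]\ge r\sum_j\gamma_jt_j^{r-1}d_j^2 .
$$
By the Cauchy--Schwarz inequality, (\ref{eq:3.4}) and (\ref{eq:3.1}),
$$
\Big(\sum_j\theta_j|d_j|\Big)^2
\le\Big(\frac1r\sum_j\frac{\theta_j^2}{\gamma_j}t_j^{1-r}\Big)\Big(r\sum_j\gamma_jt_j^{r-1}d_j^2\Big)
\le\Lambda\frac{d}{d\tau}\langle F(u),d\rangle .
$$
Integration over $[0,1]$ gives (\ref{eq:3.3}).
\QED

\begin{lemma}\label{lm:3.2}
For all $w\in S$ and $j<l$,
\begin{equation}\label{eq:3.5}
-\eta\gamma_j-\gamma_lW_{l+1}\le F_l(w)-F_j(w)\le3\gamma_j .
\end{equation}
\end{lemma}
{\bf Proof.} With $\rho=(1-r)/(1+r)$, formula (\ref{eq:3.2}) gives
$$
F_l-F_j=\gamma_j(W_j-V_jt_j^r)+\sum_{j<i<l}\gamma_iw_i(1-\rho t_i^r)
+\gamma_lt_l^r(V_l-\rho w_l)-\gamma_lW_{l+1}.
$$
The first three terms belong to the segments $[-\eta\gamma_j,\gamma_jW_j]$,
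$[0,\gamma_j(W_{j+1}-W_l)]$ and $[0,\gamma_j(\eta+W_l)]$, respectively. Both inequalities follow.
\QED

For $b\in\mathbb{R}^T$ consider the auxiliary VI: find $w\in S$ such that
\begin{equation}\label{eq:3.6}
\langle F(w)-b,v-w\rangle\ge0\quad\forall v\in S.
\end{equation}
It has a solution because $F$ is continuous and $S$ is convex and compact \cite{FP03}.
The solution is unique by Lemma \ref{lm:3.1}. It satisfies
\begin{equation}\label{eq:3.7}
w_j>0\quad\Longrightarrow\quad b_j-F_j(w)\ge b_l-F_l(w)\quad\forall l .
\end{equation}

Now take affine functions $b_j(x)=\langle a^j,x\rangle+\beta_j$ on $\mathbb{R}^n$ with $\|a^j\|_*\le\theta_j$.
Let $w(x)$ be the solution of (\ref{eq:3.6}) for $b=(b_1(x),\ldots,b_T(x))$. The {\em basic mapping} is
\begin{equation}\label{eq:3.8}
G(x)=\sum_{j=1}^Tw_j(x)a^j .
\end{equation}
If $F$ were the gradient of a strongly convex function, (\ref{eq:3.8}) would be the gradient of
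Nesterov's smooth approximation of $\max_jb_j$ \cite{Nes05}. We denote by $G^k$ the mapping
built in the same way, with the same $m$, from $b_j$ and $\gamma_j$ for $j\le k$ only.

\begin{theorem}\label{thm:3.1}
The basic mapping has the following properties.

(i) It satisfies {\bf (A2)} with $L=\Lambda$.

(ii) If $1\le k<T$ and
\begin{equation}\label{eq:3.9}
\max_{l>k}b_l(x)<\max_{j\le k}\,\{b_j(x)-\eta\gamma_j\},
\end{equation}
then $G(x)=G^k(x)$.

(iii) For any points $x,c$, their midpoint $y=(x+c)/2$, and any index $l$,
$$
\langle G(y),x-y\rangle\ge b_l(y)-\max_j\,\{b_j(c)+3\gamma_{\min\{j,l\}}\}.
$$
\end{theorem}
{\bf Proof.} (i) Put $w=w(x)$ and $v=w(y)$. Adding the two inequalities (\ref{eq:3.6}) and applying
Lemma \ref{lm:3.1}, we get
\begin{eqnarray*}
\langle G(x)-G(y),x-y\rangle&=&\sum_j(w_j-v_j)(b_j(x)-b_j(y))\\
&\ge&\langle F(w)-F(v),w-v\rangle\ \ge\ \Lambda^{-1}\|G(x)-G(y)\|_*^2 .
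\end{eqnarray*}

(ii) Let $l$ be the last index with $w_l(x)>0$. Then $W_{l+1}=0$, and (\ref{eq:3.7}) and (\ref{eq:3.5}) give
$b_l(x)\ge b_j(x)-\eta\gamma_j$ for every $j<l$. If $l>k$, this contradicts (\ref{eq:3.9}).
So $w(x)$ lies in the face $w_{k+1}=\dots=w_T=0$. On this face $F_1,\ldots,F_k$ coincide with the
components of the mapping (\ref{eq:3.2}) for $k$ indices. Hence $(w_1(x),\ldots,w_k(x))$ is the unique
solution of the auxiliary VI that defines $G^k(x)$.

(iii) By (\ref{eq:3.5}), $|F_l-F_j|\le3\gamma_{\min\{j,l\}}$ for all $j,l$. So (\ref{eq:3.7}) shows that
$b_j(y)\ge b_l(y)-3\gamma_{\min\{j,l\}}$ whenever $w_j(y)>0$. It remains to note that
$$
\langle G(y),x-y\rangle=\langle G(y),y-c\rangle=\sum_jw_j(y)\,(b_j(y)-b_j(c)).
$$
\QED

For example, let $T=m$ and $\gamma_j=\theta_j=1$. Then any shift exceeding $1/T$ hides the later functions completely,
while the Lipschitz constant is at most $e\ln^2(2T)$.

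\section{Application to Variational Inequalities on Boxes}\label{sc:4}

We first prove a statement in which the points may lie anywhere in the space.
This will allow us to change the feasible set later.

\begin{proposition}\label{pro:4.1}
Let $m\ge2$ and $K\ge1$ be integers. Suppose that a deterministic rule generates points
$x^1,\ldots,x^{mK}\in\mathbb{R}^m$, each from the values of a mapping at the preceding points.
Then there are a mapping $H:\mathbb{R}^m\to\mathbb{R}^m$, which satisfies {\bf (A2)} for the
$\ell_\infty$-norm with $L=1$, and a point $c\in[-1,1]^m$ such that the last point $x=x^{mK}$ generated for $H$
satisfies
\begin{equation}\label{eq:4.1}
\langle H(y),x-y\rangle\ge\frac{32^{-K}}{220\ln^2(2m)},\qquad y=\frac{x+c}{2}.
\end{equation}
\end{proposition}
{\bf Proof.} Set $\Lambda=55\ln^2(2m)$. We construct $T=2mK$ affine functions in $K$ stages while
answering the rule. The choice of coordinates follows the scheme of \cite{NY83}.

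\medskip
\noindent{\bf Procedure (RP).}

{\em Step 0:} Set $c^0=0$, $s=1$, $k=1$, and mark all the coordinates as free.

{\em Step 1:} Receive $x^k$. Choose a free coordinate $i$ with the largest value $|x^k_i-c^{s-1}_i|$ and mark it as used.
Set $c^s_i=c^{s-1}_i-4^{-s}$ if $x^k_i\ge c^{s-1}_i$, and $c^s_i=c^{s-1}_i+4^{-s}$ otherwise.

{\em Step 2:} Set $\nu=k-(s-1)m$. Let $b_{2k-1}$ and $b_{2k}$ be the two functions
$$
x\mapsto\pm8^{-s}(x_i-c^s_i)-32^{-s}\Big(\frac12+\frac{\nu}{10m}\Big).
$$
For both indices $j$ set $\theta_j=8^{-s}$ and $\gamma_j=32^{-s}/20$. Give the answer $G^{2k}(x^k)/\Lambda$.

{\em Step 3:} If $k=mK$, stop. If $\nu=m$, increase $s$ by one and mark all the coordinates as free.
Increase $k$ by one and go to Step 1.
\medskip

Let $G$ be the basic mapping of all these functions, and set $H=G/\Lambda$ and $c=c^K$.
Take the $2m$ indices of stage $s$ as the group $J_s$. On this group $\theta_j^2/\gamma_j=20\cdot2^{-s}$, so
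(\ref{eq:3.1}) holds because $20e<55$. By Theorem \ref{thm:3.1}(i), $H$ satisfies {\bf (A2)} with $L=1$. Also,
\begin{equation}\label{eq:4.2}
\|c^{s'}-c^s\|_\infty\le4^{-s}/3\quad\mbox{for } s'\ge s\ge0,
\end{equation}
and in particular $c\in[-1,1]^m$.

{\em The answers are values of $H$.} By Theorem \ref{thm:3.1}(ii), it suffices to verify
(\ref{eq:3.9}), with $2k$ in place of $k$, at $x=x^k$ for $k<mK$. Let $s$ and $i$ be the stage and the coordinate
of this point. For each coordinate $i'$ used later in stage $s$,
\begin{equation}\label{eq:4.3}
|x_{i'}-c^s_{i'}|\le|x_{i'}-c^{s-1}_{i'}|+4^{-s}\le|x_i-c^{s-1}_i|+4^{-s}=|x_i-c^s_i| .
\end{equation}
Take an index $l>2k$. There are two cases.

{\em Case 1: $l$ belongs to stage $s$.} The constant term in Step 2 decreases by $2\eta\gamma_{2k}$
when $\nu$ increases by one. So (\ref{eq:4.3}) gives
$$
b_l(x)\le\max\{b_{2k-1}(x),b_{2k}(x)\}-2\eta\gamma_{2k}.
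$$

{\em Case 2: $l$ belongs to a later stage.} Put $R=\|x-c^s\|_\infty$. The last equality in (\ref{eq:4.3}) gives
$R\ge4^{-s}$. From (\ref{eq:4.2}) we get
$$
b_l(x)\le8^{-s-1}(R+4^{-s}/3)\le8^{-s}R/6 .
$$
By (\ref{eq:4.3}), the value $R$ is attained at $i$ or at a coordinate used earlier in stage $s$.
Hence some index $j\le2k$ of this stage satisfies
$$
b_j(x)-\eta\gamma_j\ge8^{-s}R-32^{-s}\Big(\frac12+\frac1{10}+\frac1{20}\Big)\ge\frac{7}{20}\,8^{-s}R>b_l(x).
$$

Thus (\ref{eq:3.9}) holds. By induction on $k$, the rule applied to $H$ generates exactly the points
received in (RP).

{\em The last point is not accurate.} Let $x=x^{mK}$ and $y=(x+c)/2$. For the last coordinate chosen we have
$|y_i-c_i|\ge4^{-K}/2$. So one of the indices $l\in\{T-1,T\}$ satisfies $b_l(y)\ge-32^{-K}/10$.
If $j$ belongs to stage $K$, then
$$
b_j(c)+3\gamma_j\le32^{-K}\Big(-\frac12+\frac3{20}\Big)=-\frac7{20}\,32^{-K}.
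$$
If $j$ belongs to a stage $s<K$, then (\ref{eq:4.2}) gives
$$
b_j(c)+3\gamma_j\le32^{-s}\Big(\frac13-\frac12+\frac3{20}\Big)=-\frac{32^{-s}}{60}\le-\frac7{20}\,32^{-K}.
$$
Since $\gamma_{\min\{j,l\}}=\gamma_j$ for all $j$, Theorem \ref{thm:3.1}(iii) yields
$\langle G(y),x-y\rangle\ge32^{-K}/4$. Division by $\Lambda$ gives (\ref{eq:4.1}).
\QED

\begin{theorem}\label{thm:4.1}
Let $n\ge2$, $D=[-1,1]^n$ and $\|\cdot\|=\|\cdot\|_\infty$.

(i) If $K\ge1$ is an integer and $Q>220\cdot32^K\ln^2(2n)$, then $N(\varepsilon)\ge nK$.

(ii) If $Q\ge(20\ln 2n)^3$, then
$$
\frac{n}{21}\ln Q\le N(\varepsilon)\le5n\ln Q .
$$
For the primal gap function the same bounds hold with $10$ in place of $5$.

The lower bounds remain true for the class of mappings satisfying {\bf (A2)}.
\end{theorem}
{\bf Proof.} (i) Take a method with at most $nK-1$ evaluations. We may suppose that it makes exactly this
number, and we regard its output as $x^{nK}$. Apply Proposition \ref{pro:4.1} with $m=n$ to the rule obtained by
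running the method on $G=LH$. The midpoint $y$ belongs to $D$, so (\ref{eq:4.1}) gives $\psi(\bar x)>\varepsilon$.

(ii) Here $220\ln^2(2n)\le0.55\,Q^{2/3}$ and $Q^{1/3}\ge20\ln4$. Let $K$ be the largest integer with
$32^K<Q^{1/3}/0.55$. Then $K\ge1$, part (i) applies, and
$$
2K\ge K+1\ge\frac{\ln Q}{3\ln32}.
$$
This gives the lower bound, which also applies to $\varphi\ge\psi$. The upper bound follows from
Proposition \ref{pro:2.1}(i), since $\ln Q>9$. For $\varphi$ we use that proposition with the accuracy
$\varepsilon/(16Q)$, and then (\ref{eq:2.2}) with $\tau=1/(8Q)$. The number of evaluations is at most
$4n\ln(64Q^2)\le10n\ln Q$.
\QED

Taking $K=1$ and noting that $220\cdot32=7040<84^2$, we obtain a bound in terms of the accuracy alone.

\begin{corollary}\label{cor:4.1}
Let $n=\lfloor\frac12\exp(\sqrt{Q}/84)\rfloor$. If $n\ge2$, then $N(\varepsilon)\ge n$ on the box $[-1,1]^n$,
even under {\bf (A2)}. In particular, no deterministic method has a dimension-free bound on boxes
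that is polynomial in $L/\varepsilon$.
\end{corollary}

These results also apply to the setting of \cite{Kon18a}, where the mapping is strongly monotone and progress
is measured by the regularized gap function
$$
\varphi_\alpha(x)=\max_{y\in D}\{\langle G(x),x-y\rangle-0.5\alpha\|x-y\|_2^2\},\qquad\alpha>0 .
$$
Indeed, add the known term $\varepsilon x/(8n)$ to the mapping. This makes it strongly monotone, with a small
constant. It increases $L$ by at most $\varepsilon/8$ and changes $\varphi$ by at most $\varepsilon/4$.
On the box we have $\varphi_\alpha\ge\lambda\varphi-2\alpha n\lambda^2$ for each $\lambda\in[0,1]$.
So the lower bounds of Theorem \ref{thm:4.1} hold for reaching $\varphi_\alpha(\bar x)\le\lambda\varepsilon/2$ with
$\lambda=\min\{1,\varepsilon/(8\alpha n)\}$.

\section{Application to Other Feasible Sets}\label{sc:5}

The lower bound passes to every set that has a cube inside a suitable linear image.

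\medskip
{\bf (A3)} {\em There are $m\ge2$ vectors $h^i$ with $\|h^i\|_*\le1$, a point $z^0\in\mathbb{R}^m$ and a number
$\delta>0$ such that the image of $D$ under $Px=(\langle h^i,x\rangle)_{i=1}^m$ contains $z^0+[-\delta,\delta]^m$.}
\medskip

This is a form of the fat-shattering condition, which was related to the complexity of non-smooth convex
minimization in \cite{SS12}.

\begin{theorem}\label{thm:5.1}
Let {\bf (A3)} hold and let $K\ge1$ be an integer. If $Q\delta^2>220\cdot32^K\ln^2(2m)$, then
$N(\varepsilon)\ge mK$, even under {\bf (A2)}.
\end{theorem}
{\bf Proof.} Put $z(x)=(Px-z^0)/\delta$ and consider mappings of the form $G(x)=L\delta P^\top H(z(x))$.
A method with $mK-1$ evaluations of $G$ defines a rule that generates the points
$z(x^1),\ldots,z(x^{mK-1}),z(\bar x)$ from values of $H$. Take $H$ and $c$ from Proposition \ref{pro:4.1}.
Since $\|P^\top u\|_*\le\|u\|_1$, we have
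$$
\langle G(x)-G(x'),x-x'\rangle\ge L\delta^2\|H(z(x))-H(z(x'))\|_1^2\ge L^{-1}\|G(x)-G(x')\|_*^2,
$$
which is {\bf (A2)}. By {\bf (A3)} there is $\tilde c\in D$ with $z(\tilde c)=c$. For
$\tilde y=(\bar x+\tilde c)/2$, inequality (\ref{eq:4.1}) gives
$$
\psi(\bar x)\ge\langle G(\tilde y),\bar x-\tilde y\rangle
=L\delta^2\langle H(z(\tilde y)),z(\bar x)-z(\tilde y)\rangle>\varepsilon .
$$
\QED

We now compare this estimate with the mirror-prox bounds. The lower bounds in the next two corollaries
also hold under {\bf (A2)}.

\begin{corollary}\label{cor:5.1}
Let $D$ be the unit $\ell_p$-ball with $2\le p<\infty$, let $Q\ge3$, and set
$$
m=\min\left\{n,\ \left\lfloor\frac{Q^{p/2}}{(84\,p\ln Q)^p}\right\rfloor\right\}.
$$
If $m\ge2$, then $m\le N(\varepsilon)\le\min\{4n\ln(4Q),\,(8Q)^{p/2}\}$.
\end{corollary}
{\bf Proof.} The first $m$ coordinate vectors satisfy {\bf (A3)} with $\delta=m^{-1/p}$.
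Since $m\le Q^{p/2}$, we have $\ln(2m)<p\ln Q$. Hence $Q\delta^2\ge(84\,p\ln Q)^2>7040\ln^2(2m)$,
and Theorem \ref{thm:5.1} applies with $K=1$. The upper bound is Proposition \ref{pro:2.1}.
\QED

For $p\le2$ we also recover the factor $\chi=\min\{q,\log_2n\}$, which equals $\log_2n$ for the $\ell_1$-ball.

\begin{corollary}\label{cor:5.2}
Let $D$ be the unit $\ell_p$-ball with $1\le p\le2$. If $n\ge\max\{4,Q^8\}$ and $Q\ge2\cdot10^5\ln^2(\chi Q)$, then
$$
\frac{\chi Q}{8\cdot10^5\ln^2(\chi Q)}\le N(\varepsilon)\le17\chi Q .
$$
\end{corollary}
{\bf Proof.} Let $d=\lfloor\chi/2\rfloor$, and let $R\ge2$ be the largest power of two not exceeding
$Q/(10^5\ln^2(\chi Q))$. Then $1\le d\le q$ and $n':=R^42^d\le n$.
Take a function $\sigma$ on the field $\mathbb{F}_R$ that equals $1$ on half of the elements and $-1$ on the others.
If $f$ is a uniformly random polynomial of degree at most three over $\mathbb{F}_R$,
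the signs $\sigma(f(i))$, $i\in\mathbb{F}_R$, are uniform and four-wise independent.

Index the first $n'$ coordinates by the pairs $(f,\zeta)$ with $\zeta\in\{-1,1\}^d$. For $i\in\mathbb{F}_R$ and
$j=1,\ldots,d$, let $h^{ij}$ have the entries $(n')^{-1/q}\sigma(f(i))\zeta_j$ there and zeros elsewhere.
Then $\|h^{ij}\|_q=1$. Given coefficients $u_{ij}$, put $X_j=\sum_iu_{ij}\sigma(f(i))$.
We have $\mathsf{E}X_j^2=\sum_iu_{ij}^2$ and $\mathsf{E}X_j^4\le3(\mathsf{E}X_j^2)^2$, so H\"older's inequality gives
$\mathsf{E}|X_j|\ge(\mathsf{E}X_j^2/3)^{1/2}$. For each $f$, at least one of the $2^d$ vectors $\zeta$ agrees with the
signs of all the $X_j$. Therefore,
$$
\Big\|\sum_{i,j}u_{ij}h^{ij}\Big\|_q\ge2^{-d/q}\sum_j\mathsf{E}|X_j|\ge\frac{\|u\|_1}{\sqrt{12R}} .
$$
The left side is the support function of the set $PD$. Hence {\bf (A3)} holds with $m=Rd$, $z^0=0$ and $\delta^2=1/(12R)$.
Since $2m\le\chi Q$ and $12\cdot7040<10^5$, Theorem \ref{thm:5.1} gives $N(\varepsilon)\ge Rd$.
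It remains to use $d\ge\chi/4$, the choice of $R$, and Proposition \ref{pro:2.1}(iii).
\QED

\section{Application to Randomized and Parallel Methods}\label{sc:6}

Procedure (RP) adapts the mapping to a deterministic method. For randomized methods we choose
the affine functions at random in advance, as in the lower bounds for convex minimization
\cite{Nem94,DG20}. A method now works in rounds. In each round it evaluates the mapping at up to $M$ points of $D$,
which are measurable functions of the earlier answers and of its own random choices.

\begin{theorem}\label{thm:6.1}
Let $D$ be the unit $\ell_p$-ball with $2\le p\le\infty$. Let $m\ge2$ and $M\ge1$ be integers, and suppose that
$$
n\ge md,\qquad d=\lceil1800\,m^{2+2/p}\ln(8Mm^2)\rceil .
$$
Then for each randomized method with at most $m-1$ rounds there is a mapping satisfying {\bf (A2)} for which,
with probability at least $3/4$,
$$
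\psi(\bar x)\ge\frac{L\,m^{-2/p}}{327\ln^2(2m)} .
$$
\end{theorem}
{\bf Proof.} Choose $m$ disjoint blocks of $d$ coordinates. Let $\xi^j$ have independent uniform signs on block $j$
and zeros elsewhere. Set $\delta=m^{-1/p}$, $\gamma=\delta/30$, and
$$
a^j=d^{-1/q}\xi^j,\qquad b_j(x)=\langle a^j,x\rangle-4j\gamma/m,\qquad j=1,\ldots,m .
$$
Let $G$ be the basic mapping with $T=m$, $\theta_j=1$, $\gamma_j=\gamma$ and $\Lambda=e\ln^2(2m)/\gamma$.
We give the method the mapping $(L/\Lambda)G$, which satisfies {\bf (A2)}.

Consider first an auxiliary run, in which round $k$ is answered with $(L/\Lambda)G^k$.
We may suppose that there are exactly $m-1$ rounds, and we regard the output as the only point of round $m$.
A point $x$ of round $k$ is independent of $a^k,\ldots,a^m$. Since $\|x\|_p\le1$, we have
$\sum_i(a^j_ix_i)^2\le d^{-2/q}d^{1-2/p}=1/d$. Hoeffding's inequality gives, for $j\ge k$,
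$$
\mathsf{P}\{|\langle a^j,x\rangle|>\gamma/m\}\le2\exp\Big(-\frac{d\gamma^2}{2m^2}\Big)\le\frac1{4Mm^2}.
$$
So with probability at least $3/4$ we have $|\langle a^j,x\rangle|\le\gamma/m$ for every $k$, every point $x$ of round $k$,
and every $j\ge k$.

On this event each point of round $k<m$ satisfies $b_l(x)\le b_k(x)-2\gamma/m$ for all $l>k$.
By Theorem \ref{thm:3.1}(ii), $G(x)=G^k(x)$, so the true run coincides with the auxiliary one.
The point $c=-(md)^{-1/p}\sum_j\xi^j$ belongs to $D$, and $\langle a^j,c\rangle=-\delta$ for all $j$.
For $y=(\bar x+c)/2$ we have $b_m(y)\ge-\delta/2-4.5\gamma$. Theorem \ref{thm:3.1}(iii) now gives
$$
\langle G(y),\bar x-y\rangle\ge\delta/2-7.5\gamma=\delta/4 .
$$
Hence $\psi(\bar x)\ge L\delta/(4\Lambda)=L\delta^2/(120e\ln^2(2m))$, and $120e<327$.
Finally, by averaging, there is a fixed choice of the signs for which this inequality holds with
probability at least $3/4$ over the random choices of the method.
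\QED

For fixed $2\le p<\infty$ the exponent $p/2$ is thus optimal for randomized methods in high dimension, even with
polynomially many evaluations per round. On boxes such methods need a number of rounds of order at least
$(n/\ln n)^{1/3}$ for the accuracy $cL/\ln^2(2n)$, where $c>0$ is an absolute constant.
So a dimension-free lower bound of the form $\exp(c'\sqrt{L/\varepsilon})$ holds for them as well.

\section{Conclusions}

We found the order of the deterministic complexity of Lipschitz monotone VIs on boxes for all
$\varepsilon\le L/(20\ln 2n)^3$. In this range no rule for step-sizes or directions can save more than a constant
factor of the evaluations made by the method of centers of gravity. The hard mappings are co-coercive, so
co-coercivity cannot replace integrability in the dimension-free estimate of the conditional gradient method.
The same construction shows that, for the dual gap function, the mirror-prox method is optimal up to
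logarithmic factors on high-dimensional $\ell_p$-balls.

Several questions remain open. We do not know whether the factor $\ln^2(2m)$ in Theorem \ref{thm:3.1}
can be reduced, or whether randomized methods on boxes also need a number of evaluations linear in $n$.
For $2<p<\infty$ our lower bound applies to the primal gap function, but the matching dimension-free upper bound is
proved only for the dual one. Finally, the results concern general monotone mappings and do not settle
the subclass of convex-concave saddle point problems.

\end{document}
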